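\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tW}{\widetilde{W}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Peak}{Peak}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Covariance Tubes for Linear Systems with Input Delay and Additive Noise: A Lower Bound That Is Tight up to a Dimensional Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system with additive noise and a constant input delay has a threshold covariance that no control can reduce. Velho, Bonalli, Auriol and Boussaada showed that a controllable system can approach this threshold at the final time, and that a fully actuated one can do so at all times. We determine how far the second statement extends, for bounded measurable deterministic coefficients and with no budget on the control energy. Given a tube above the threshold, we bound from below the dilation it needs before some adapted control can keep the covariance inside it. The bound involves only deterministic vector-valued test functions, and we prove that it is always tight within a factor $27^n$, where $n$ is the state dimension. This factor cannot be taken below $\sqrt{n-1}/8$. We deduce a necessary and sufficient condition for tracking the threshold at all times. Certain single-input systems with a rough input vector satisfy it in every dimension. For controllable time-invariant systems that violate it, the least covariance peak compatible with ending within $\varepsilon$ of the threshold is of order $\varepsilon^{1-2r}$ as $\varepsilon\to0$, for an explicit integer $r\ge1$.
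\end{abstract}

\section{Introduction}

Covariance steering treats the dispersion of a noisy system as a quantity to be controlled. For linear Stochastic Differential Equations (SDEs) without delay, suitable controllability conditions allow any positive definite final covariance to be reached \cite{CGP,LT}. Safety requirements, however, usually apply during the whole manoeuvre. The covariance must then stay below a prescribed matrix function of time, which we call a tube.

An input delay adds a structural limit, because the most recent noise cannot be compensated. Using the Artstein transformation \cite{Art}, Velho, Bonalli, Auriol and Boussaada \cite{VBAB} identified the resulting threshold $\Sigma_{\min}(t)$. They proved that it can be approached at the final time under a Gramian condition, and throughout the horizon under full actuation. Their analysis was later extended to actuators described by hyperbolic PDEs \cite{V1,V2}. The result of \cite{V2} on approaching the threshold over the whole horizon again assumes full actuation.

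Less is known about underactuated systems. The reachability results of \cite{LT,LZT} concern the final covariance only. In discrete time, constraints along the trajectory can be handled by semidefinite programming, and \cite{PRISM} gives sufficient conditions for shrinking a covariance under such constraints. For time-invariant systems, cheap control \cite{KS} and almost disturbance decoupling \cite{Wil} tell when a cost can be made arbitrarily small. It is also classical that fast deterministic control requires large inputs \cite{Sei} and can cause large transients \cite{FG,SK}. To our knowledge, no earlier result gives an explicit obstruction that determines the achievable tubes of every time-varying system, up to a factor depending only on the dimension.

This paper provides such an obstruction for the class of systems considered in \cite{VBAB}, with no controllability assumption and no budget on the control energy. There are three results.
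\begin{enumerate}
\item Let $\Lambda$ be the infimal dilation of a tube, on the scale of standard deviations, that makes it achievable. We define a number $\Theta$ from deterministic test functions and prove $\Theta\le\Lambda\le27^n\Theta$ (Theorem~\ref{thm:main}). The factor does not depend on the coefficients, the delay, the horizon, the tube, or the numbers of inputs and noises. An example shows that it must grow at least like $\sqrt n$.
\item We characterize the systems that can track the threshold at all times (Theorem~\ref{thm:track}). If the input matrix is Lipschitz and of constant rank, the noise, propagated over one delay, must lie in its range. If the input matrix is only continuous, one input can suffice in any dimension, whatever the drift, the noise and the delay.
\item For controllable time-invariant systems that cannot track the threshold, we show that a final covariance near the threshold forces a large covariance earlier, and we find the exact exponent of this trade-off (Theorem~\ref{thm:peak}).
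\end{enumerate}

The first result resembles the testing conditions for weighted Hardy and Carleson inequalities; see \cite{Muc} for scalar weights and \cite{CT,HM} for matrix weights. From that theory we borrow the idea of cutting time into blocks on which a norm changes by a fixed factor. The main new step is an induction that removes one dimension of the state on each block.

Section~\ref{PF} sets up the problem. Section~\ref{LB} states the main theorem and proves the lower bound, and Section~\ref{UB} proves that the bound is tight. Section~\ref{GT} derives the tracking criterion and the peaking exponent. Section~\ref{EX} computes the exact peaking constant of a double integrator.

\section{Problem formulation}\label{PF}

\subsection{Notations}
States lie in $\R^n$ and controls in $\R^m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\preceq$ for the order on symmetric matrices, and $\mathcal S_n^{++}$ for the positive definite matrices. Let $W$ be a $d$-dimensional Wiener process with respect to a filtration $(\mathcal F_t)$. The covariance of a process $X$ is $\Sigma_X$, and $\|\zeta\|_{L^2}\triangleq(\E|\zeta|^2)^{1/2}$ for a random vector $\zeta$. We fix $0<h<T$, and let $\mathcal U$ be the set of progressively measurable, square integrable controls on $[0,T]$.

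We denote by $BV_0$ the set of right-continuous functions $p:[h,T]\to\R^n$ of bounded variation with $p(T)=0$. A jump at $T$ is allowed. For a vector measure $\mu$ and a matrix function $M$, we set
\[
\int|M\,d\mu|\triangleq\int\Big|M(t)\frac{d\mu}{d|\mu|}(t)\Big|\,d|\mu|(t).
\]

\subsection{Control system and assumptions}
We study the system
\begin{equation}\label{eq:X}
dX(t)=\big(A(t)X(t)+B(t)U(t-h)+f(t)\big)dt+\sigma(t)dW_t,
\end{equation}
where $X(0)$ is deterministic, $U=0$ on $[-h,0)$, and $U\in\mathcal U$. The following is our only standing assumption.

\begin{assumption}\label{asm}
The coefficients $A,B,f,\sigma$ are deterministic, bounded and measurable on $[0,T]$.
\end{assumption}

Let $\Phi$ be the fundamental matrix of $A$. For $t\in[h,T]$, the threshold of \cite{VBAB} and the \emph{excess covariance} of a control are
\[
\Sigma_{\min}(t)\triangleq\int_{t-h}^t\Phi(t,s)\sigma(s)\sigma(s)^\top\Phi(t,s)^\top ds,
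\qquad
\Xi_U(t)\triangleq\Sigma_X(t)-\Sigma_{\min}(t).
\]

\begin{definition}[Tube]
A tube is a map $S:[h,T]\to\mathcal S_n^{++}$ that is continuous on $[h,T)$ and has a limit $S(T^-)\succeq S(T)$. Its dilation is
\[
\Lambda(S)\triangleq\inf\big\{\lambda>0:\ \text{some }U\in\mathcal U\text{ satisfies }\Xi_U(t)\preceq\lambda^2S(t)\text{ for all }t\in[h,T]\big\}.
\]
\end{definition}

The jump at $T$ allows the final requirement to be stricter than the running one. Adding a deterministic term to $U$ does not change $\Xi_U$, so the mean can be treated separately.

\subsection{System reduction}
The next lemma is the predictor decomposition of \cite{VBAB}, written in convenient coordinates. Set
\[
D(t)\triangleq\Phi(t,t-h)\sigma(t-h),\qquad \tW_t\triangleq W_{t-h},\qquad u(t)\triangleq U(t-h)-\E U(t-h).
\]

\begin{lemma}
On $[h,T]$ we have $\Xi_U=\Sigma_Z$, where
\begin{equation}\label{eq:Z}
dZ=(AZ+Bu)\,dt+D\,d\tW_t,\qquad Z(h)=0 .
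\end{equation}
\end{lemma}
\begin{proof}
Variation of constants gives $X(t)-\E X(t)=Z(t)+\int_{t-h}^t\Phi(t,s)\sigma(s)dW_s$. The first term is $\mathcal F_{t-h}$-measurable. The second is independent of $\mathcal F_{t-h}$ and has covariance $\Sigma_{\min}(t)$.
\end{proof}

Every centered, square integrable process $u$ that is progressively measurable for $(\mathcal F_{t-h})$ comes from some $U\in\mathcal U$. We may therefore work with \eqref{eq:Z} alone.

\section{Covariance tubes: a lower bound}\label{LB}

\subsection{Test functions}
If $p(t)$ is orthogonal to the range of $B(t)$, the control does not enter the equation of $p^\top Z$. The noise in this scalar can then be cancelled only through the state, which must be large enough to do so. The next definition records the two quantities to be compared.

\begin{definition}[Test function]
For $p\in BV_0$ and $s\in[h,T)$, let
\[
\mu_p\triangleq dp+A^\top p\,dt,\qquad
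\cN_s(p)\triangleq\Big(\int_s^T|D^\top p|^2dt\Big)^{1/2},\qquad
\ell_s(p)\triangleq\int_{(s,T]}|S^{1/2}d\mu_p| .
\]
We call $p$ a test function if $B^\top p=0$ almost everywhere, and we set
\[
\Theta(S)\triangleq\sup\big\{\cN_s(p):\ s\in[h,T),\ p\text{ a test function},\ \ell_s(p)\le1\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:lower}
For every $U\in\mathcal U$, every test function $p$ and every $s\in[h,T)$,
\begin{equation}\label{eq:lower}
\cN_s(p)\le\int_{(s,T]}|\Xi_U^{1/2}d\mu_p| .
\end{equation}
In particular, $\Theta(S)\le\Lambda(S)$.
\end{lemma}
\begin{proof}
Let $G=\int_s^Tp^\top D\,d\tW$. Since $Z$ is continuous, $p(T)=0$ and $B^\top p=0$ a.e., integration by parts gives
\[
0=p(s)^\top Z(s)+\int_{(s,T]}Z^\top d\mu_p+G .
\]
Multiply by $G$ and take expectations. The first term disappears, because $G$ is centered and independent of $\mathcal F_{s-h}$. The Cauchy--Schwarz and Minkowski inequalities then yield
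\[
\|G\|_{L^2}^2\le\|G\|_{L^2}\int_{(s,T]}|\Sigma_Z^{1/2}d\mu_p| .
\]
By the It\^o isometry, $\|G\|_{L^2}=\cN_s(p)$.
\end{proof}

\subsection{The main result}
Up to a factor depending on $n$ alone, \eqref{eq:lower} is the only obstruction.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, every tube $S$ satisfies
\[
\Theta(S)\le\Lambda(S)\le27^n\,\Theta(S).
\]
\end{theorem}

The upper bound is proved in Section~\ref{UB}. We first show that some dependence on $n$ is necessary.

\begin{proposition}\label{prop:dim}
For every $n\ge2$ there are a system and a tube with $\Theta(S)\le4$ and $\Lambda(S)\ge\frac12\sqrt{n-1}$.
\end{proposition}
\begin{proof}
Let $d=k=n-1$ and $T=h+2$. Let $a:[0,T]\to\R^k$ vanish before time $h+1$, and then take each value in $\{-1,1\}^k$ for a time $2^{-k}$. Set
\[
A=\begin{pmatrix}0&a\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad \sigma=\begin{pmatrix}I_k\\0\end{pmatrix}\mathbf 1_{[0,1]},
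\]
so that $D(t)=\sigma(t-h)$. Take $S(t)=\diag(kI_k,1)$ for $t<T$, and $S(T)=\diag(I_k/k,1)$.

Test functions have the form $p=(\xi,0)$, and $\mu_p=(d\xi,\,a^\top\xi\,dt)$. If $s\ge h+1$, then $\cN_s(p)=0$. Otherwise, for $t_0\in[s,h+1]$, Khintchine's inequality gives
\[
\tfrac12|\xi(t_0)|\le\int_{h+1}^T|a(t)^\top\xi(t_0)|\,dt
\le\int_{h+1}^T|a(t)^\top\xi(t)|\,dt+\sqrt k\,|d\xi|\big((s,T)\big)\le2\ell_s(p).
\]
Hence $\Theta(S)\le4$.

Now write $Z=(y,v)$ and suppose that $\Sigma_Z\preceq\lambda^2S$. Then $\|y(T)\|_{L^2}\le\lambda$ and $\|v(t)\|_{L^2}\le\lambda$. Since $y(T)=W_1+\int_{h+1}^Tav\,dt$,
\[
k=\E|W_1|^2=\E[W_1^\top y(T)]-\int_{h+1}^T\E[(a^\top W_1)v]\,dt\le2\sqrt k\,\lambda .\qedhere
\]
\end{proof}

\section{Covariance tubes: tightness of the bound}\label{UB}

We will build a control that sends each noise increment along its own deterministic trajectory. The increments are independent, so the squared sizes of these trajectories add up. The difficulty is to bound this sum independently of the number of increments. We first solve a finite version of the problem.

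\subsection{A finite-dimensional lemma}
A \emph{chain} on $\{1,\dots,N\}$ consists of finite-dimensional real vector spaces $E_1,\dots,E_N$, the space $E_{N+1}=\{0\}$, and a norm $\nu_i$ on $E_i\times E_{i+1}$ for each $i\le N$. Chains on other integer intervals are defined in the same way. Put
\[
\nu_i^*(p,p')\triangleq\max\{\langle p,x\rangle-\langle p',x'\rangle:\ \nu_i(x,x')\le1\}.
\]
A \emph{path} from $s$ is a sequence $x_i\in E_i$, $s\le i\le N+1$. A \emph{dual path} from $s$ is a sequence $p_i\in E_i^*$ with the same indices. We abbreviate $\nu_i(x)=\nu_i(x_i,x_{i+1})$ and $\nu_i^*(p)=\nu_i^*(p_i,p_{i+1})$, so that
\begin{equation}\label{eq:pair}
|\langle p_i,x_i\rangle-\langle p_{i+1},x_{i+1}\rangle|\le\nu_i^*(p)\,\nu_i(x).
\end{equation}
We are also given finitely many \emph{sources} $\omega$, each with an index $\tau_\omega\le N$ and a vector $g_\omega\in E_{\tau_\omega}$. For real numbers $c^\omega$, write $\|c^\omega\|_2=(\sum_\omega|c^\omega|^2)^{1/2}$. A quantity attached to $\omega$ at an index $i<\tau_\omega$ is read as zero.

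\begin{lemma}\label{lem:chain}
Assume that $\dim E_i\le n$ for all $i$, and that for every $j$ and every dual path $p$ from $j$,
\begin{equation}\label{eq:H}
\Big(\sum_{\tau_\omega\ge j}\langle p_{\tau_\omega},g_\omega\rangle^2\Big)^{1/2}\le\sum_{i\ge j}\nu_i^*(p).
\end{equation}
Then there are paths $x^\omega$ from $\tau_\omega$, with $x^\omega_{\tau_\omega}=g_\omega$, such that $\|\nu_i(x^\omega)\|_2\le27^n-1$ for every $i$.
\end{lemma}

\begin{proof}
We argue by induction on $n$, the case $n=0$ being trivial. Let $K=27^{n-1}-1$.

\emph{Step 1: cutting the chain into blocks.}
For $x\in E_s$, let $\|x\|_s$ be the minimum of $\max_{i\ge s}\nu_i$ over the paths from $s$ that start at $x$. This is a norm on $E_s$. For $s\le t\le N+1$, let $\mathcal C_{s,t}$ be the set of starting points of the sequences $x_s,\dots,x_t$ such that
\[
\nu_i(x)\le4\quad(s\le i<t),\qquad \|x_t\|_t\le\tfrac12 .
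\]
Call $[s,t]$ \emph{contracting} if $\mathcal C_{s,t}$ contains the unit ball of $\|\cdot\|_s$.

We need the support functions of these sets. Let $a>0$, and let $\mathcal C\subset E_{i+1}$ be a symmetric convex body with support function $H$. By the usual formula for an intersection, the symmetric convex body $\{x:\nu_i(x,x')\le a\text{ for some }x'\in\mathcal C\}$ has support function $p\mapsto\min_{p'}[a\nu_i^*(p,p')+H(p')]$. Iterating this shows that the dual norm of $\|\cdot\|_s$ and the support function of $\mathcal C_{s,t}$ are, respectively,
\begin{equation}\label{eq:dual}
\|p_s\|_s^*=\min\sum_{i\ge s}\nu_i^*(p)
\qquad\text{and}\qquad
\min\Big[4\sum_{s\le i<t}\nu_i^*(p)+\tfrac12\|p_t\|_t^*\Big],
\end{equation}
where the minima run over the continuations of $p_s$.

Every interval $[s,N+1]$ is contracting. Put $s_1=1$ and, while $s_k\le N$, let $s_{k+1}$ be the least index greater than $s_k$ such that $[s_k,s_{k+1}]$ is contracting. The blocks $I_k=\{s_k,\dots,s_{k+1}-1\}$ partition $\{1,\dots,N\}$.

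Fix a block $I=\{s,\dots,t\}$. Its \emph{truncated chain} is the chain on $I$ obtained by replacing $E_{t+1}$ with $\{0\}$ and $\nu_t$ with $\|\cdot\|_t$, and by keeping only the sources with $\tau_\omega\in I$. It satisfies \eqref{eq:H}, because by \eqref{eq:dual} a dual path can be continued beyond $t$ at cost $\|p_t\|_t^*$. Steps 2--4 take place in the truncated chain. They produce paths starting at its sources such that
\begin{equation}\label{eq:block}
\|\nu_i(x^\omega)\|_2\le L\triangleq\frac{16K+8}{3}\qquad(i\in I).
\end{equation}
If $E_s=\{0\}$, then $t=s$ and these sources vanish. We may thus assume $E_s\ne\{0\}$.

\emph{Step 2: a direction that persists through the block.}
The interval $[s,t]$ is not contracting. This follows from minimality if $t>s$, and from the definition if $t=s$. By separation and \eqref{eq:dual}, there is a dual path $q$ from $s$ with $\|q_s\|_s^*=1$ and $4\sum_{s\le i<t}\nu_i^*(q)+\frac12\|q_t\|_t^*<1$. Hence
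\begin{equation}\label{eq:q}
\sum_{s\le i<t}\nu_i^*(q)\le\tfrac14,\qquad
\|\langle q_{\tau_\omega},g_\omega\rangle\|_2\le\sum_{i\in I}\nu_i^*(q)\le2,
\end{equation}
where the second statement uses \eqref{eq:H}. Choose $z_s$ with $\|z_s\|_s=\langle q_s,z_s\rangle=1$, and continue it by a minimizing path $z$. By \eqref{eq:pair} and \eqref{eq:q},
\begin{equation}\label{eq:z}
\nu_i(z)\le1,\qquad \pi_i\triangleq\langle q_i,z_i\rangle\ge\tfrac34\qquad(i\in I).
\end{equation}

\emph{Step 3: removing this direction.}
For $i\in I$ let $E_i'=\ker q_i$, and let $E'_{t+1}=\{0\}$. Then $E_i=E_i'\oplus\R z_i$ and $\dim E_i'\le n-1$. Equip $E_i'\times E_{i+1}'$ with the quotient norm
\[
\nu_i'(y,y')=\min_{\gamma\in\R}\nu_i(y,\,y'+\gamma z_{i+1}),
\]
recalling that $z_{t+1}=0$. Write $g_\omega=g_\omega'+c^\omega z_{\tau_\omega}$ with $g'_\omega\in E'_{\tau_\omega}$. By \eqref{eq:q} and \eqref{eq:z}, $\|c^\omega\|_2\le8/3$.

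We claim that this reduced chain satisfies \eqref{eq:H} with the sources $g'_\omega/4$. Let $p$ be one of its dual paths, from $j\in I$. Put $\beta_i=(\nu_i')^*(p)$ and $\beta=\sum_{i=j}^t\beta_i$. Extend $p_i$ to $E_i$ by $\langle p_i,z_i\rangle=0$. The functional $(x,x')\mapsto\langle p_i,x\rangle-\langle p_{i+1},x'\rangle$ then has $\nu_i$-norm $\beta_i$ on the hyperplane $E_i'\times E_{i+1}$. By the Hahn--Banach theorem, there is $\alpha_i\in\R$ with
\[
\nu_i^*(p_i+\alpha_iq_i,\,p_{i+1})=\beta_i .
\]
Evaluating at $(z_i,z_{i+1})$ gives $|\alpha_i|\pi_i\le\beta_i$. So the sums $a_i=\sum_{l=i}^t\alpha_l$ satisfy $|a_i|\le4\beta/3$, and $a_{t+1}=0$. The dual path $P_i=p_i+a_iq_i$ satisfies
\[
(P_i,P_{i+1})=(p_i+\alpha_iq_i,\,p_{i+1})+a_{i+1}(q_i,q_{i+1}).
\]
By \eqref{eq:q}, $\sum_{i=j}^t\nu_i^*(P)\le\beta+\frac43\beta\cdot\frac14=\frac43\beta$. Moreover, for $\tau_\omega\ge j$,
\[
\langle p_{\tau_\omega},g'_\omega\rangle=\langle P_{\tau_\omega},g_\omega\rangle-a_{\tau_\omega}\langle q_{\tau_\omega},g_\omega\rangle .
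\]
By \eqref{eq:H} for $P$ and by \eqref{eq:q}, the $\ell^2$ norm of the left side over these sources is at most $\frac43\beta+\frac43\beta\cdot2=4\beta$. This proves the claim. The induction hypothesis now gives paths $y^\omega$ in the reduced chain, starting at $g'_\omega$, with $\|\nu_i'(y^\omega)\|_2\le4K$.

\emph{Step 4: restoring the direction.}
For $\tau_\omega\le i<t$, let $\gamma_i^\omega$ attain the minimum that defines $\nu_i'(y^\omega)$, and put $\gamma_t^\omega=0$. Apply \eqref{eq:pair} to $q$ and the pair $(y_i^\omega,\,y_{i+1}^\omega+\gamma_i^\omega z_{i+1})$. This gives
\[
|\gamma_i^\omega|\,\pi_{i+1}\le\nu_i^*(q)\,\nu_i'(y^\omega)\qquad(i<t).
\]
For $i\ge\tau_\omega$, define
\[
c_i^\omega=c^\omega+\sum_{\tau_\omega\le l<i}\gamma_l^\omega,\qquad x_i^\omega=y_i^\omega+c_i^\omega z_i .
\]
By Minkowski's inequality and \eqref{eq:q}, $\|c_i^\omega\|_2\le\frac83+\frac43\cdot\frac14\cdot4K$. The path $x^\omega$ starts at $g_\omega$, and
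\[
(x_i^\omega,x_{i+1}^\omega)=(y_i^\omega,\,y_{i+1}^\omega+\gamma_i^\omega z_{i+1})+c_i^\omega(z_i,z_{i+1}).
\]
Thus $\|\nu_i(x^\omega)\|_2\le4K+\frac83+\frac43K=L$, which is \eqref{eq:block}.

\emph{Step 5: joining the blocks.}
Return to the original chain. For a source in $I_k=\{s,\dots,t\}$, put $\rho^\omega=\|x_t^\omega\|_t$. By \eqref{eq:block} with $i=t$, these numbers have $\ell^2$ norm at most $L$ over the sources in $I_k$. One step of a minimizing path gives $x^\omega_{t+1}$ with $\nu_t(x^\omega)\le\rho^\omega$ and $\|x^\omega_{t+1}\|_{t+1}\le\rho^\omega$. Continue the path through each later block by the contracting property. The norm of its endpoint is at least halved each time, so
\[
\nu_i(x^\omega)\le4\cdot2^{1-l}\rho^\omega\qquad(i\in I_{k+l},\ l\ge1).
\]
At any index $i$, summing over the current block and all earlier ones gives
\[
\|\nu_i(x^\omega)\|_2^2\le L^2\Big(1+16\sum_{l\ge1}4^{1-l}\Big)\le25L^2 .
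\]
Finally, $5L\le27K+14\le27^n-1$.
\end{proof}

\subsection{Passage to continuous time}
We first remove the drift. With $\Psi(t)=\Phi(T,t)$, the substitution
\[
(Z,B,D,S,p)\mapsto(\Psi Z,\ \Psi B,\ \Psi D,\ \Psi S\Psi^\top,\ \Psi^{-\top}p)
\]
replaces $A$ by $0$ in \eqref{eq:Z}. Since $d(\Psi^{-\top}p)=\Psi^{-\top}\mu_p$, it preserves tubes, test functions, and the values of $\cN_s$, $\ell_s$, $\Theta$ and $\Lambda$. In the rest of this section we therefore take $A=0$ in \eqref{eq:Z}, so that $\mu_p=dp$. A tube is uniformly positive definite, so there is a constant $C_S$ with
\begin{equation}\label{eq:var}
\sup_{[s,T]}|p|\le|dp|\big((s,T]\big)\le C_S\,\ell_s(p)\qquad(p\in BV_0).
\end{equation}
In particular, $\Theta(S)$ is finite.

Piecewise constant functions need not satisfy $B^\top p=0$. In order to use them, we replace this constraint by a penalty.

\begin{lemma}\label{lem:pen}
For every $\vartheta>\Theta(S)$ there is $R>0$ such that, for all $s\in[h,T)$ and $p\in BV_0$,
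\[
\cN_s(p)\le\vartheta\Big(\ell_s(p)+R\int_s^T|B^\top p|\,dt\Big).
\]
\end{lemma}
\begin{proof}
Suppose not. After normalization, there are $s_k$ and $p_k$ with
\[
\cN_{s_k}(p_k)>\vartheta,\qquad \ell_{s_k}(p_k)+k\int_{s_k}^T|B^\top p_k|\,dt=1 .
\]
Redefine $p_k$ as $p_k(s_k)$ on $[h,s_k]$. On $[T,T+1]$, extend $p_k$ by zero and $S$ by $S(T)$. By \eqref{eq:var} and Helly's theorem, along a subsequence we have $s_k\to s$, $p_k\to p$ boundedly and a.e., and $dp_k\to dp$ weakly-$*$ on $(h,T+1)$. Here $p$ is right-continuous, has bounded variation, and vanishes on $[T,T+1]$. Dominated convergence gives $s<T$, $\cN_s(p)\ge\vartheta$, and $B^\top p=0$ a.e.\ on $(s,T)$.

We now use Reshetnyak's theorem \cite[Theorem 2.38]{AFP}. It states that $\mu\mapsto\int F(t,d\mu/d|\mu|)\,d|\mu|$ is sequentially weakly-$*$ lower semicontinuous on finite vector measures on an open set, provided $F\ge0$ is lower semicontinuous, and is convex and positively $1$-homogeneous in its second argument. The function $F(t,\xi)=|S(t)^{1/2}\xi|$ has these properties because $S(T^-)\succeq S(T)$. On the open set $(s,T+1)$ we obtain $\ell_s(p)\le1$.

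Replacing $p$ by zero on $[h,s)$ makes it a test function, and changes neither $\cN_s(p)$ nor $\ell_s(p)$. Hence $\Theta(S)\ge\vartheta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:lower}. Fix $\vartheta>\Theta(S)$ and take $R$ from Lemma~\ref{lem:pen}. Let $\delta=(T-h)/N$ and $t_i=h+i\delta$. The constants in the $O(\cdot)$ terms below do not depend on $N$.

\emph{The chain.} Let $E_i=\R^n$ for $1\le i\le N$. For $i<N$, consider the symmetric convex body
\[
V_i=\Big\{\int_{t_i}^{t_{i+1}}Bv\,dt+w:\ |v(t)|\le R\text{ a.e.},\ |w|\le\delta^2\Big\},
\]
and let $\nu_i$ be the norm with unit ball $\{(x,x'):|S(t_i)^{-1/2}x|\le1,\ x'-x\in V_i\}$. Let $\nu_N(x,0)=|S(T)^{-1/2}x|$. Then $\nu_N^*(p,0)=|S(T)^{1/2}p|$ and, for $i<N$,
\begin{equation}\label{eq:nustar}
\nu_i^*(p,p')=|S(t_i)^{1/2}(p-p')|+R\int_{t_i}^{t_{i+1}}|B^\top p'|\,dt+\delta^2|p'| .
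\end{equation}
By diagonalizing the covariance of each noise increment, write
\[
\int_{t_{i-1}}^{t_i}D\,d\tW=\sum_{\tau_\omega=i}g_\omega\chi_\omega .
\]
The vectors $g_\omega$ are deterministic and serve as sources. The $\chi_\omega$ are independent standard Gaussian variables, and $\chi_\omega$ is $\mathcal F_{t_i-h}$-measurable when $\tau_\omega=i$.

\emph{Condition \eqref{eq:H}.} Given a dual path $(p_i)$ from $j$, let $s=t_{j-1}$. Let $\bar p\in BV_0$ equal $p_i$ on $[t_{i-1},t_i)$ for $j\le i\le N$, and zero elsewhere. The left side of \eqref{eq:H} is $\cN_s(\bar p)$. By \eqref{eq:nustar}, we have $\ell_s(\bar p)\le\sum_{i\ge j}\nu_i^*(p)$ and
\[
\ell_s(\bar p)+R\int_s^T|B^\top\bar p|\,dt\le\sum_{i\ge j}\nu_i^*(p)+R\int_{t_{j-1}}^{t_j}|B^\top p_j|\,dt .
\]
By \eqref{eq:var}, the last term is at most $O(\delta)\,\ell_s(\bar p)$. So Lemma~\ref{lem:pen} gives \eqref{eq:H} with the right side multiplied by $\vartheta(1+O(\delta))$. After rescaling, Lemma~\ref{lem:chain} provides paths $x^\omega$ starting at $g_\omega$ with
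\[
\|\nu_i(x^\omega)\|_2\le\kappa\triangleq27^n\vartheta\,(1+O(\delta)).
\]

\emph{The control.} For $\tau_\omega\le i<N$, the definition of $\nu_i$ allows us to write
\[
x_{i+1}^\omega-x_i^\omega=\int_{t_i}^{t_{i+1}}Bv_i^\omega\,dt+w_i^\omega,\qquad
|v_i^\omega(t)|\le R\,\nu_i(x^\omega),\quad |w_i^\omega|\le\delta^2\nu_i(x^\omega).
\]
Set $u(t)=\sum_{\tau_\omega\le i}v_i^\omega(t)\chi_\omega$ on $[t_i,t_{i+1})$, with $u=0$ on $[t_0,t_1)$. This control is centered and admissible, and $\|u(t)\|_{L^2}\le R\kappa$. The solution of \eqref{eq:Z} satisfies
\[
Z(t_i)=\sum_{\tau_\omega\le i}x_i^\omega\chi_\omega-\sum_{l<i}\ \sum_{\tau_\omega\le l}w_l^\omega\chi_\omega .
\]
The first term has covariance at most $\kappa^2S(t_i)$, because $|S(t_i)^{-1/2}x_i^\omega|\le\nu_i(x^\omega)$. The second has $L^2$ norm at most $N\delta^2\kappa=O(\delta)$. For $t\in[t_i,t_{i+1})$ we also have $\|Z(t)-Z(t_i)\|_{L^2}=O(\sqrt\delta)$.

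The tube is uniformly continuous on $[h,T)$ and uniformly positive definite, and $T$ is a grid point. It follows that $\Sigma_Z(t)\preceq(27^n\vartheta+o(1))^2S(t)$ uniformly on $[h,T]$ as $N\to\infty$. Letting $\vartheta\downarrow\Theta(S)$ completes the proof.
\end{proof}

\section{Global-in-time steering near the threshold}\label{GT}

We now return to a general $A$ and apply Theorem~\ref{thm:main} to the two objectives of \cite{VBAB}. Write $e_U(t)\triangleq\|\Xi_U(t)\|$.

\subsection{A necessary and sufficient condition for tracking}
Call the threshold \emph{trackable} if $\inf_{U\in\mathcal U}\max_{[h,T]}e_U=0$.

\begin{theorem}\label{thm:track}
Under Assumption~\ref{asm}, the threshold is trackable if and only if $D^\top p=0$ a.e.\ for every test function $p$. If $B$ is Lipschitz and of constant rank on $[h,T]$, this is equivalent to
\begin{equation}\label{eq:match}
\im\big(\Phi(t,t-h)\sigma(t-h)\big)\subset\im B(t)\quad\text{for a.e. }t\in[h,T].
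\end{equation}
For such $B$, if \eqref{eq:match} fails, then even $\inf_U\int_h^T\tr\Xi_U\,dt$ is positive.
\end{theorem}
\begin{proof}
Trackability means $\Lambda(I_n)=0$. By Theorem~\ref{thm:main}, this is equivalent to $\Theta(I_n)=0$, which is the stated condition. Clearly \eqref{eq:match} implies that condition.

Suppose that $B$ is Lipschitz and of constant rank, and that \eqref{eq:match} fails. The orthogonal projector $\Gamma(t)$ onto $\ker B(t)^\top$ is Lipschitz. For some coordinate vector $\xi$, the test function $p(t)=(T-t)\Gamma(t)\xi$ has $\cN_h(p)>0$. Its measure $\mu_p$ has a bounded density. By \eqref{eq:lower} and the Cauchy--Schwarz inequality, $\cN_h(p)^2\le C\int_h^T\tr\Xi_U\,dt$, with $C$ independent of $U$.
\end{proof}

For constant coefficients, \eqref{eq:match} is the classical matching condition for \eqref{eq:Z}; compare \cite{Wil}. The last assertion shows that, for Lipschitz $B$ of constant rank and a uniformly positive definite state weight, the cheap-control convergence of \cite{VBAB} cannot hold beyond \eqref{eq:match}. For rough $B$ the answer is different.

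\begin{proposition}\label{prop:rough}
Let $b:[0,T]\to\R$ be continuous and of infinite variation on every interval, for instance a Weierstrass function. Let $m=1$ and $B=(1,b,\dots,b^{n-1})^\top$. Then the threshold is trackable for every $h\in(0,T)$ and all $A,f,\sigma$ satisfying Assumption~\ref{asm}.
\end{proposition}
\begin{proof}
We show that every test function $p$ vanishes. Let $F_t(x)=\sum_{j=1}^np_j(t)x^{j-1}$. By right continuity, $F_t(b(t))=0$ for all $t\in[h,T)$.

Suppose that the derivative in $x$ satisfies $F'_{t_0}(b(t_0))\ne0$ for some $t_0<T$. On a short interval $J=[t_0,t_1]$, we then have $|F_t'(x)|\ge c>0$ for all $t\in J$ and $x\in b(J)$. For $t,t'\in J$, the mean value theorem gives
\[
c\,|b(t)-b(t')|\le|F_t(b(t'))|=|F_t(b(t'))-F_{t'}(b(t'))|\le C|p(t)-p(t')| .
\]
So $b$ has finite variation on $J$, a contradiction. Therefore $F_t'(b(t))=0$ on $[h,T)$.

The coefficients of $F_t'$ are again right-continuous and of bounded variation, so the argument can be repeated. All derivatives of the polynomial $F_t$ vanish at $b(t)$, and hence $p(t)=0$.
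\end{proof}

\subsection{The peak forced by a small final covariance}
Let $A,B,\sigma$ be constant, with $(A,B)$ controllable. Then $D=e^{Ah}\sigma$. Set
\[
\mathcal R_j\triangleq\im[B,AB,\dots,A^jB],\qquad r\triangleq\min\{j\ge0:\ \im D\subset\mathcal R_j\}\le n-1,
\]
and
\[
\Peak(\varepsilon)\triangleq\inf\Big\{\max_{[h,T]}e_U:\ U\in\mathcal U,\ e_U(T)\le\varepsilon\Big\}.
\]
If $r=0$, Theorem~\ref{thm:track} gives $\Peak(\varepsilon)=0$ for all $\varepsilon>0$. In every other case the peak diverges as $\varepsilon\to0$.

\begin{theorem}\label{thm:peak}
Let $A,B,\sigma$ be constant, with $(A,B)$ controllable and $r\ge1$. There are $c,C>0$, depending on $A,B,\sigma,h,T$, such that
\begin{equation}\label{eq:unc}
e_U(T)^{2r-1}\max_{[h,T]}e_U\ge c\qquad\text{for every }U\in\mathcal U,
\end{equation}
and $c\,\varepsilon^{1-2r}\le\Peak(\varepsilon)\le C\varepsilon^{1-2r}$ for $0<\varepsilon\le1$.
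\end{theorem}
\begin{proof}
For $\xi\in\R^n$, let $\eta_\xi(t)=e^{A^\top(T-t)}\xi$. It solves $\dot\eta+A^\top\eta=0$.

\emph{Lower bound.} Choose a unit vector $\xi\perp\mathcal R_{r-1}$ with $D^\top\xi\ne0$. Let $\Gamma$ be the orthogonal projector onto $\ker B^\top$. The analytic function $B^\top\eta_\xi$ vanishes to order at least $r$ at $T$, and hence so does $(I_n-\Gamma)\eta_\xi$. Consider the test function equal to $\Gamma\eta_\xi$ on $[h,T)$. Its measure $\mu_p$ has a density of size $O((T-t)^{r-1})$ on $(h,T)$, and the atom $-\xi$ at $T$.

Put $\varepsilon=e_U(T)$ and $M=\max e_U$. By \eqref{eq:lower} with $s=T-\theta$, there are $c_0,C_0,\theta_0>0$, independent of $U$, such that
\[
c_0\sqrt\theta\le\sqrt\varepsilon+C_0\theta^r\sqrt M\qquad(0<\theta\le\theta_0).
\]
Taking $\theta$ small shows that $\varepsilon>0$. If $4\varepsilon/c_0^2\le\theta_0$, the choice $\theta=4\varepsilon/c_0^2$ gives $\sqrt\varepsilon\le C_0(4\varepsilon/c_0^2)^r\sqrt M$. Otherwise $M\ge\varepsilon>c_0^2\theta_0/4$. Both cases yield \eqref{eq:unc}, and with it the lower bound on $\Peak$.

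\emph{Upper bound.} Let $0<\varepsilon\le1$. Take $S(t)=\varepsilon^{1-2r}I_n$ for $t<T$, and $S(T)=\varepsilon I_n$. We show that $\Theta(S)$ is bounded uniformly in $\varepsilon$. Below, $C$ denotes constants that depend only on $A,B,\sigma,h,T$.

Let $p$ be a test function, $s=T-\theta$, $\xi=p(T^-)$ and $w=|\mu_p|((s,T))$. Then
\[
\ell_s(p)=\sqrt\varepsilon\,|\xi|+\varepsilon^{1/2-r}w,
\]
and variation of constants gives $|p-\eta_\xi|\le Cw$ on $[s,T)$. If $\theta\le\varepsilon$, then $\cN_s(p)\le C\sqrt\varepsilon(|\xi|+w)\le C\ell_s(p)$.

Suppose that $\theta>\varepsilon$. Since $B^\top p=0$ a.e., we have $|B^\top\eta_\xi|\le Cw$ on $[s,T]$. By the Cayley--Hamilton theorem, each component $F$ of $x\mapsto B^\top\eta_\xi(T-\theta x)$ solves a monic linear differential equation of order $n$, whose coefficients are continuous in $\theta\in[0,T]$. Compactness of $[0,T]$ and of the unit sphere of initial data gives $\max_{[0,1]}|F^{(j)}|\le C\max_{[0,1]}|F|$ for $j<n$. Therefore
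\[
|(A^jB)^\top\eta_\xi|\le C\theta^{-j}w\quad\text{on }[s,T],\qquad 0\le j\le r .
\]
Since $\im D\subset\mathcal R_r$ and $\theta\le T$, we obtain $|D^\top p|\le C\theta^{-r}w$ on $[s,T)$. Hence $\cN_s(p)\le C\theta^{1/2-r}w\le C\ell_s(p)$.

By Theorem~\ref{thm:main}, $\Lambda(S)<\lambda_0$ for some $\lambda_0\ge1$ independent of $\varepsilon$. Thus $\Peak(\lambda_0^2\varepsilon)\le\lambda_0^2\varepsilon^{1-2r}$. It remains to replace $\varepsilon$ by $\varepsilon/\lambda_0^2$.
\end{proof}

When the noise excites every mode, almost any delay gives $r$ its largest possible value.

\begin{corollary}
Let $A,B,\sigma$ be constant, with $(A,B)$ and $(A,\sigma)$ controllable and $\operatorname{rank}B<n$. Let $\bar r\ge1$ be the least integer with $\mathcal R_{\bar r}=\R^n$. Then $r=\bar r$ for all but finitely many $h\in(0,T)$. For these delays and a single input, $\Peak(\varepsilon)$ is of order $\varepsilon^{3-2n}$ as $\varepsilon\to0$.
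\end{corollary}
\begin{proof}
Take a nonzero $\xi\perp\mathcal R_{\bar r-1}$. The entire function $h\mapsto\xi^\top e^{Ah}\sigma$ is not identically zero, because $(A,\sigma)$ is controllable. It has finitely many zeros in $[0,T]$, and $r=\bar r$ at every other $h$. For a single input, $\bar r=n-1$.
\end{proof}

The corollary includes the case $\sigma=B$, in which the system without delay satisfies the matching condition. The peak is then caused entirely by the delay.

\section{A worked example}\label{EX}

Consider a unit mass driven by a delayed control force and a random force:
\[
dX_1=X_2\,dt,\qquad dX_2=U(t-h)\,dt+dW_t .
\]
The threshold variances of position and velocity are $h^3/3$ and $h$. Here $D=(h,1)^\top$ and $r=1$, and \eqref{eq:Z} reads
\[
dZ_1=Z_2\,dt+h\,d\tW_t,\qquad dZ_2=u\,dt+d\tW_t .
\]

\begin{proposition}
For this system, $\varepsilon\Peak(\varepsilon)\to h^4/4$ as $\varepsilon\to0$.
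\end{proposition}
\begin{proof}
Let $v=\E Z_1^2$, and let $M>0$ bound $\E Z_2^2$ on $[h,T]$. With $k=2M/h^2$,
\[
\dot v=h^2+2\E[Z_1Z_2]\ge h^2-kv-M/k=h^2/2-kv .
\]
Since $v(h)=0$, this gives
\begin{equation}\label{eq:di}
M\,v(T)\ge\frac{h^4}{4}\Big(1-e^{-2M(T-h)/h^2}\Big).
\end{equation}
If $e_U(T)\le\varepsilon$, take $M=\max e_U$, which is at least $c/\varepsilon$ by \eqref{eq:unc}. It follows that $\liminf_{\varepsilon\to0}\varepsilon\Peak(\varepsilon)\ge h^4/4$.

Conversely, fix $0<\varepsilon'<\varepsilon$ and now let $k=h^2/(2\varepsilon')$. Let $dY=-kY\,dt+h\,d\tW$ with $Y(h)=0$, and put $V=-kY$. Then $\E Y^2\le\varepsilon'$ and $\E V^2\le h^4/(4\varepsilon')$. Choose a continuous $\phi:[h,T]\to[0,1]$ that equals $1$ on $[h,T-\delta]$ and vanishes at $T$. Apply the control $u=-K(Z_2-\phi V)$, so that
\[
Z_2(t)=\int_h^tKe^{-K(t-s)}\phi(s)V(s)\,ds+\int_h^te^{-K(t-s)}d\tW_s .
\]
The process $\phi V$ is mean-square continuous and starts at zero. Hence $Z_2\to\phi V$ in $L^2$, uniformly in time, as $K\to\infty$. Also, $Z_1(t)-Y(t)=\int_h^t(Z_2-V)\,ds$.

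For small $\delta$ and then large $K$, we therefore have $\E|Z(T)|^2\le\varepsilon$, while $\max_t\E|Z(t)|^2\le\varepsilon'+h^4/(4\varepsilon')+o(1)$. Letting $\varepsilon'\uparrow\varepsilon$ gives $\Peak(\varepsilon)\le\varepsilon+h^4/(4\varepsilon)$.
\end{proof}

The effect is large at moderate accuracies. Suppose that $T\ge2h$ and that the final position variance is within $1\%$ of its threshold, so that $v(T)\le h^3/300$. The number $x=\max_t\E Z_2^2/h$ is positive, since $Z_2$ has nonzero quadratic variation. By \eqref{eq:di}, $x\ge75(1-e^{-2x})$, which forces $x>74$. Under any adapted control, the velocity variance must thus at some time exceed $75$ times its threshold.

\section{Conclusion}

For linear SDEs with additive noise, a constant input delay and bounded deterministic coefficients, the inequalities \eqref{eq:lower} determine the achievable covariance tubes up to a factor that depends only on the state dimension. They show exactly when the threshold of \cite{VBAB} can be tracked over the whole horizon. For controllable time-invariant systems that cannot track it, they give the exact order of the peak needed to approach it at the final time.

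We have not determined the best factor in Theorem~\ref{thm:main}, which lies between $\sqrt{n-1}/8$ and $27^n$. Our controls have finite energy, but we give no uniform bound on it. Multiplicative noise and several input delays are not covered, because the reduction to \eqref{eq:Z} does not apply to them as it stands.

\end{document}
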